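# The Exact Sample Complexity of Classification with Sparse Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when the relevant features form a sparse subset of a few known groups, which may overlap arbitrarily. Rao, Nowak, Cox and Rogers showed that their SOGlasso reaches squared error $\epsilon$ with a sample size proportional to $R^2/\epsilon^2$, where $R$ is the largest number of groups containing one feature. We determine the sample complexity of this problem for every system of groups. Let $D$ be the logarithm of the number of admissible supports. One linear program reaches error $\epsilon$ from $O(\sigma_f^2D/\epsilon)$ samples, where $\sigma_f$ is the noise level. Our main result is that, in the sparse asymptotic regime, the minimax mean squared error from $n$ samples is $(2+o(1))D/(nI_f)$ for every link function $f$ with finite Fisher information $I_f$. A polynomial time estimator that does not know $f$ attains this risk within any fixed factor larger than one, although projecting onto the model is NP-hard.

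## 1 Introduction

A linear classifier with many more features than samples can be learned only if its coefficients have structure. Often the features come in known groups, few groups matter, and few features matter within those groups. Genes organized into pathways are a standard example, and there the groups overlap.

Rao et al. (2014) analyzed a convex program for this setting, the Sparse Overlapping Group lasso (SOGlasso). Their sharpest bound deteriorates with the overlap and has no matching lower bound. We identify the optimal risk, including its leading constant, and show that overlap is no obstacle to attaining it efficiently.

### 1.1 Model and Results

We use the observation model of Plan and Vershynin (2013) and Rao et al. (2014). The pairs $(\phi_i,y_i)$, $i\le n$, are independent, with $\phi_i\sim N(0,I_p)$, $y_i\in\{-1,1\}$ and
$$\mathbb E[y_i\mid\phi_i]=f(\langle\phi_i,x^\star\rangle),\qquad \|x^\star\|=1 .$$
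Throughout, $g\sim N(0,1)$, $\|\cdot\|$ is the Euclidean norm, and $C$ is an absolute constant that may change between lines. The vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. The unknown link $f$ satisfies $1/\sigma_f:=\mathbb E[gf(g)]>0$, and so
$$\mathbb E[y_i\phi_i]=x^\star/\sigma_f. \tag{1}$$
If $f$ is locally absolutely continuous, its Fisher information is
$$I_f=\mathbb E\,\frac{f'(g)^2}{1-f(g)^2},\qquad 0/0:=0 .$$
Otherwise we put $I_f=\infty$. The logistic and probit links have $I_f<\infty$. In brief, we prove the following.

*Suppose $x^\star$ has at most $s$ nonzero entries, lying in at most $k$ groups, and let $e^D$ be the number of such supports. For any overlap, $O(\sigma_f^2D/\epsilon)$ samples suffice for squared error $\epsilon$ in polynomial time. If $I_f<\infty$, $k\to\infty$ and $s\ll D\ll n$, the optimal mean squared error is $(2+o(1))D/(nI_f)$, and polynomial time estimators come arbitrarily close to the constant 2.*

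### 1.2 Motivation: Heavily Overlapping Groups

In the fMRI application of Rao et al. (2014), the groups are shifted spatial windows. If every shift of a window with $L$ voxels is allowed, a typical voxel lies in $R=L$ groups, and their bound is multiplied by $L^2$. This suggests using few shifts, at the price of modelling active regions poorly. Section 5 shows, for windows on a line, that allowing all shifts does not change even the leading constant of the optimal risk.

### 1.3 Our Contributions

1. **A finite sample bound free of the overlap.** Theorem 4 removes the factor $R^2$ and replaces $\epsilon^{-2}$ by $\epsilon^{-1}$, for every link. It uses a linear program in place of the SOGlasso.
2. **The exact constant in polynomial time.** Theorem 5 reaches $2D/(nI_f)$ without knowing the link. The main step shows that the linear relaxation of maximum coverage has asymptotically no integrality gap on pure noise.
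3. **A lower bound for each group system.** Theorem 6 matches this constant for the given groups, whatever they are. No symmetry or product structure is assumed.

### 1.4 Past Work

Plan, Vershynin and Yudovina (2017) obtain the $\epsilon^{-1}$ dependence by projecting $n^{-1}\sum_iy_i\phi_i$ onto the model. For overlapping groups this projection is a maximum coverage problem, and hence NP-hard (Baldassarre et al., 2016). Approximating maximum coverage better than $1-1/e$ is also NP-hard (Feige, 1998). For linear measurements, Jain, Rao and Dhillon (2016) use greedy projections and lose factors logarithmic in the accuracy. Bah, Kurtz and Schaudt (2021) round a linear program and lose a constant factor when $R$ is bounded. Our linear program is the standard coverage relaxation used in this literature, but our estimators never round it.

For disjoint groups in linear regression, Cai, Zhang and Zhou (2022) and Zhang et al. (2023) study the order of the minimax risk. For plain sparsity, the constant 2 goes back to Donoho et al. (1992), and Su and Candès (2016) established it for Gaussian linear regression. For binary labels, rates that improve at low noise appear in Hsu and Mazumdar (2024), Chen and Yuan (2024) and Matsumoto and Mazumdar (2025). The algorithms for structured signals in the last two papers require projection onto the model. We know of no earlier exact constant, or lower bound for each individual group system, under arbitrary overlap.

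Several ideas in our proofs come from elsewhere. Barvinok and Samorodnitsky (2007) related the logarithm of the size of a set family to its maximum weight under random weights. Our decoy variables are inspired by knockoffs (Barber and Candès, 2015). We use randomized rounding (Raghavan and Thompson, 1987), score estimation (Bickel, 1982), and a correction term of the kind used in message passing (Donoho, Maleki and Montanari, 2009). Deducing that estimation is impossible from closeness to a null model follows Reeves, Xu and Zadik (2019) and Niles-Weed and Zadik (2020).

### 1.5 Organization

Section 2 states the results, and Section 3 analyzes the shrinkage operator behind the estimators. Section 4 proves the theorems and treats correlated features. Section 5 gives examples, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2 Main Results: Optimal Classification with Structured Sparsity

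Let $\mathcal G=\{G_1,\dots,G_K\}$ be any family of sets covering $[p]$, and let $1\le k\le s\le p$ be integers.

**Definition 1.** A set $S\subset[p]$ is *admissible* if $|S|\le s$ and $S$ lies in a union of at most $k$ groups. Let $\mathcal S=\mathcal S(k,s)$ be the family of admissible sets, $D=\log|\mathcal S|$, and $\mathcal X$ the set of unit vectors with admissible support.

Suppose the groups have size at most $L$, with $k\le K$ and $l\le L$. Taking $s=\min\{kl,p\}$ covers the $(k,l)$-group sparse vectors of Rao et al., which have at most $l$ nonzeros in each of at most $k$ active groups. Counting gives
$$D\le\min\Big\{k\log\frac{eK}{k}+kl\log\frac{eL}{l},\ \ kl\log(p+1)\Big\}. \tag{2}$$
For comparison, we combine their two main theorems in one statement.

**Theorem 2 (Rao et al., 2014).** *For $(k,l)$-group sparse $x^\star$, the SOGlasso has squared error at most $\epsilon$ with high probability if*
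$$n\ge C\frac{\sigma_f^2}{\epsilon^2}\,k\min\Big\{\log K+L,\ \ l\log p,\ \ R^2\Big[\log\frac Kk+l\log\frac Ll+l+2\Big]\Big\}.$$

### 2.1 A New Shrinkage Operator for Structured Sparsity

Let $P$ be the set of $a\in[0,1]^p$ for which there are weights $w_G\ge0$ with
$$\sum_ja_j\le s,\qquad\sum_Gw_G\le k,\qquad a_j\le\sum_{G\ni j}w_G\quad(j\in[p]).$$
This polytope contains the indicator of every admissible set. Replacing entries of a point of $P$ by zero gives another point of $P$.

**Definition 3.** Given $z\in\mathbb R^p$, an integer $r\ge1$ and $\tau\ge0$, draw independent *decoys* $\zeta_{jh}\sim N(0,\tau^2)$ for $j\le p$ and $1\le h<r$. Put
$$c_j=\max\{z_j^2,\zeta_{j1}^2,\dots,\zeta_{j,r-1}^2\}.$$
Let $a$ maximize $\langle a,c\rangle$ over $P$, with ties broken by a rule depending only on $c$. Define
$$T_{r,\tau}(z)_j=a_jz_j\,\mathbf 1\{c_j=z_j^2\}.$$
For $r=1$ there are no decoys, and we write $T(z)$.

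**Theorem 4.** *Let $z=n^{-1}\sum_iy_i\phi_i$ and $\hat x=T(z)/\|T(z)\|$, or any unit vector if $T(z)=0$. For every $x^\star\in\mathcal X$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat x-x^\star\|^2\le C\sigma_f^2\,\frac{D+t}{n}.$$

By (2), this improves all three terms of Theorem 2. For the exact constant, fix $f$ and let $p,\mathcal G,k,s,n$ vary in any way such that
$$k\to\infty,\qquad s/D\to0,\qquad D/n\to0. \tag{3}$$

**Theorem 5.** *Fix an integer $r\ge2$. The estimator $\hat x_r$ of Section 3.2 runs in polynomial time and uses only the data and $\mathcal G,k,s,r$. For every link with $I_f<\infty$, under (3),*
$$\sup_{x^\star\in\mathcal X}\mathbb E\|\hat x_r-x^\star\|^2\le\Big(\frac{r+1}{r-1}+o(1)\Big)\frac{2D}{nI_f}.$$
*If $s/D\to0$ is weakened to $s\le2D$, the risk of $\hat x_2$ is eventually at most $CD/(nI_f)$.*

Let $\mathcal R_n=\inf_{\hat x}\sup_{x^\star\in\mathcal X}\mathbb E\|\hat x-x^\star\|^2$. The infimum includes estimators that know $f$ and have unlimited running time.

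**Theorem 6.** *Let $I_f<\infty$.*

*(a) For every group system, every $k\ge3$ and every $n$, we have $\mathcal R_n\ge C^{-1}\min\{1,D/(nI_f)\}$.*

*(b) Under (3), $\mathcal R_n\ge(2-o(1))D/(nI_f)$. Since $r$ is arbitrary in Theorem 5, it follows that*
$$\mathcal R_n=(2+o(1))\,\frac{\log|\mathcal S|}{nI_f}.$$

#### Remarks

- If some union of $k$ groups has $M\ge s$ elements, then $D\ge s\log(M/s)$. So $s/D\to0$ whenever $s/M\to0$, that is, whenever the model is sparse within groups.
- If some admissible set has $s$ elements, then $2^s\le e^D$ and so $s\le 2D$. The order $D/(nI_f)$ is therefore also correct for dense groups.
- We always have $1/I_f\le\sigma_f^2$, by (6) below with $\psi=y$ and the Cauchy–Schwarz inequality.

## 3 Analysis of the Shrinkage Operator

For $c\in[0,\infty)^p$, define the relaxed and exact coverage values
$$V(c)=\max_{a\in P}\langle a,c\rangle,\qquad V_0(c)=\max_{S\in\mathcal S}\sum_{j\in S}c_j .$$
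The function $V$ is monotone. Adding $t\ge0$ to every entry of $c$ increases it by at most $st$.

### 3.1 Properties of the Operator

We first show that points of $P$ with small entries can be rounded almost without loss.

**Lemma 7.** *If $a\in P$ and $\max_ja_j\le\theta\le1$, then*
$$\langle a,c\rangle\le(1+\theta)(1+5k^{-1/3})V_0(c).$$
*In particular, $V\le12V_0$.*

**Proof.** Take weights $w_G$ for $a$, and split $a_j=\sum_{G\ni j}a_{jG}$ with $0\le a_{jG}\le w_G$. Put
$$\delta=\tfrac12k^{-1/3},\qquad w_G'=(1-\delta)w_G+\frac{\delta k}{s}\sum_{j\in G}a_{jG}.$$
Then $\sum_Gw'_G\le k$.

Form a random set $U_1$ as follows. Choose group $G$ with probability $w'_G/k$, and no group with the remaining probability. Keep each $j\in G$ independently with probability $(1-\delta)a_{jG}/w'_G\le1$. Then $\mathbb P(j\in U_1)=(1-\delta)a_j/k$. Given $G$, the size $|U_1|$ is a sum of independent Bernoulli variables with mean at most $s/(\delta k)$. Hence
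$$\mathbb E|U_1|^2\le\Big(1+\frac s{\delta k}\Big)\frac sk\le\frac{2s^2}{\delta k^2}.$$

Take independent copies $U_1,\dots,U_k$. Let $U$ be their union and $Y=\sum_h|U_h|$. Then $\mathbb EY\le s$, $\operatorname{Var}Y\le4s^2k^{-2/3}$, and
$$\mathbb P(j\in U)\ge1-e^{-(1-\delta)a_j}\ge(1-\delta)(1-\theta/2)a_j .$$
The $s$ heaviest elements of $U$, or all of $U$ if it is smaller, form an admissible set. Thus $\sum_{j\in U}c_j\le\max\{1,Y/s\}V_0(c)$. Taking expectations,
$$(1-\delta)(1-\theta/2)\langle a,c\rangle\le(1+2k^{-1/3})V_0(c).$$
Finally, $(1-\delta)^{-1}\le1+k^{-1/3}$ and $(1-\theta/2)^{-1}\le1+\theta$. ∎

When the weights are pure noise, restricting to small entries costs little.

**Lemma 8.** *Let $\eta$ have independent exponential entries of mean one. For every integer $d\ge1$,*
$$\mathbb EV(\eta)\le(1+1/d)(1+5k^{-1/3})(\sqrt D+\sqrt s)^2+s\log d .$$
*In particular, $\mathbb EV(\eta)\le(1+o(1))D$ under (3).*

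**Proof.** For $0<\lambda<1$ we have $\mathbb Ee^{\lambda V_0(\eta)}\le e^D(1-\lambda)^{-s}$. Jensen's inequality and $-\log(1-\lambda)\le\lambda/(1-\lambda)$ give
$$\mathbb EV_0(\eta)\le\min_\lambda\Big(\frac D\lambda+\frac s{1-\lambda}\Big)=(\sqrt D+\sqrt s)^2 .$$

Color the features independently and uniformly with $d$ colors. Let $\eta^{(h)}$ agree with $\eta$ on color $h$ and vanish elsewhere. By memorylessness, $\eta^{(h)}$ has the law of the vector with entries $(\eta_j-\log d)_+$. Therefore
$$\mathbb EV(\eta^{(h)})\ge\mathbb EV(\eta)-s\log d.$$

Choose a maximizer $a^{(h)}$ for $\eta^{(h)}$ that vanishes outside color $h$. The average $\bar a=d^{-1}\sum_ha^{(h)}$ lies in $P$, has entries at most $1/d$, and satisfies $\langle\bar a,\eta\rangle=d^{-1}\sum_hV(\eta^{(h)})$. Apply Lemma 7 to $\bar a$ and take expectations. For the last claim, take $d=\lceil D/s\rceil$. ∎

The next lemma compares the operator with an oracle that knows the support.

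**Lemma 9.** *Let $S\in\mathcal S$.*

*(i) For every $z$, we have $\|T(z)-z_S\|^2\le24\max_{S'\in\mathcal S}\|z_{S'\setminus S}\|^2$.*

*(ii) Suppose $z_S$ is fixed and the other entries are independent, each being either $N(0,\tau^2)$ or identically zero. Then*
$$\mathbb E\|T_{r,\tau}(z)-z_S\|^2\le2\tau^2\big[(1+1/r)\,\mathbb EV(\eta)+s(1+3\log r)\big].$$

**Proof.** Comparing $a$ with the indicator of $S$ gives
$$\sum_{j\in S}(1-a_j)c_j\le\sum_{j\notin S}a_jc_j\le V(c_{S^c}).$$
For $j\in S$, the squared error is at most $(1-a_j)c_j$ if $c_j=z_j^2$. Otherwise it equals $z_j^2\le\max_h\zeta_{jh}^2$. Hence
$$\|T_{r,\tau}(z)-z_S\|^2\le V(c_{S^c})+\sum_{j\notin S}a_jc_j\mathbf 1\{c_j=z_j^2\}+\sum_{j\in S}\max_h\zeta_{jh}^2. \tag{4}$$
For $r=1$ the last sum is absent, and Lemma 7 gives (i).

For (ii), we may assume $\tau>0$. Condition on $c$, which determines $a$. A Gaussian entry $z_j$ is exchangeable with its decoys, so $c_j=z_j^2$ has conditional probability $1/r$. A zero entry contributes nothing to the middle term of (4). That term therefore has expectation at most $\mathbb EV(c_{S^c})/r$.

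Since $\mathbb P(g^2>2t)\le e^{-t}$, a maximum of at most $r$ squared $N(0,\tau^2)$ variables is stochastically dominated by $2\tau^2(\eta_j+\log r)$. Thus $\mathbb EV(c_{S^c})\le2\tau^2(\mathbb EV(\eta)+s\log r)$, and the last sum in (4) has expectation at most $2\tau^2s(1+\log r)$. Adding the three bounds proves (ii). ∎

### 3.2 Computing the Estimators

The operator solves one linear program with $p+K$ variables and $O(p+K)$ constraints. As usual, we count real arithmetic, elementary functions and Gaussian sampling at unit cost.

To handle the unknown link, fix a sequence of functions $\psi_\nu(y,t)$, $\nu\ge1$, continuously differentiable in $t$, with $|\psi_\nu|,|\psi_\nu'|\le1$. Primes denote derivatives in $t$. We require their positive multiples to be dense in $L^2(\{\pm1\}\times\mathbb R)$. For example, list the functions $(Q_0(t)+yQ_1(t))e^{-t^2}$, with $Q_0,Q_1$ integer polynomials, by length of description, and scale each one down suitably.

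The estimator $\hat x_r$ has three steps.

1. **Pilot.** Apply the estimator of Theorem 4 to the first $\lfloor n/r\rfloor$ samples. Keep its $s$ entries of largest magnitude and normalize. Call the result $u$ and its support $A$.
2. **Score.** On the remaining $m$ samples, let $t_i=\langle\phi_i,u\rangle$. For $\nu\le s$, compute
$$z^\nu=\frac1m\sum_i\big[\psi_\nu(y_i,t_i)\phi_i-\psi_\nu'(y_i,t_i)u\big],\qquad v_\nu=\frac1m\sum_i\psi_\nu(y_i,t_i)^2 .$$
Choose $\nu$ maximizing $J_\nu=\langle z^\nu,u\rangle/(v_\nu+s^{-1/2})^{1/2}$. For this $\nu$, put $z=z^\nu$, $\tau^2=v_\nu/m$ and $\hat\lambda=\langle z,u\rangle$.
3. **Shrinkage.** Put $\tilde x=z_A+T_{r,\tau}(z_{A^c})$. Return the projection of $\tilde x/\hat\lambda$ onto the unit ball, or $0$ if $\hat\lambda\le0$.

## 4 Proof of Theorems 4, 5 and 6, and Extension to Correlated Data

### 4.1 Upper Bounds

In this subsection, $S$ is the support of $x^\star$. For any norm, a unit vector $x$ and $\lambda>0$, the triangle inequality gives
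$$\big\|v/\|v\|-x\big\|\le2\|v-\lambda x\|/\lambda. \tag{5}$$
When $v=0$, this holds with any unit vector in place of $v/\|v\|$.

**Proof of Theorem 4.** Let $\xi=z-x^\star/\sigma_f$. For a unit vector $v$, the absolute value of $y_i\langle\phi_i,v\rangle$ is distributed as $|g|$. By (1) and Hoeffding's inequality for sub-Gaussian variables,
$$\mathbb P\big(|\langle\xi,v\rangle|>C\sqrt{t/n}\big)\le2e^{-t}.$$
For each $S'\in\mathcal S$, the unit sphere of $\mathbb R^{S'}$ has a $\frac12$-net of size at most $5^{|S'|}\le e^{3D}$, because $2^{|S'|}\le e^D$. A union bound over these nets shows that, with probability at least $1-e^{-t}$,
$$\max_{S'\in\mathcal S}\|\xi_{S'}\|^2\le C(D+t)/n .$$
We have $z=\xi$ outside $S$, and $z_S-x^\star/\sigma_f=\xi_S$. Lemma 9(i) now gives $\|T(z)-x^\star/\sigma_f\|^2\le C(D+t)/n$. Apply (5). ∎

For the next proof, let $(y,g)$ satisfy $\mathbb E[y\mid g]=f(g)$, and define the score
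$$b(y,t)=\frac{yf'(t)}{1+yf(t)}.$$
Then $\mathbb Eb(y,g)^2=I_f$. Since $f'=0$ almost everywhere on $\{|f|=1\}$, Gaussian integration by parts gives
$$\mathbb E[g\psi(y,g)-\psi'(y,g)]=\mathbb E[\psi(y,g)b(y,g)] \tag{6}$$
for every bounded $\psi$ with a bounded continuous derivative.

**Proof of Theorem 5.** Fix $\delta\in(0,\frac12)$. Constants in $O(\cdot)$ may depend on $f,r,\delta$, and all estimates are uniform in $x^\star$. Truncating and normalizing the pilot each at most double its error. Integrating the tail bound of Theorem 4 therefore gives
$$\mathbb E\|u-x^\star\|^4=O((D/n)^2)=o(D/n). \tag{7}$$

*The selected score is nearly efficient.* The law of $(y,g)$ has a bounded density, so positive multiples of the $\psi_\nu$ are dense in its $L^2$ space. Fix $\nu_0$ with
$$\mathbb E[\psi_{\nu_0}b]>(1-\delta)\big(I_f\,\mathbb E\psi_{\nu_0}^2\big)^{1/2}.$$
Given $u$, the quantities $\langle z^{\nu_0},u\rangle$ and $v_{\nu_0}$ have variance $O(1/m)$, and their means depend only on $\alpha=\langle u,x^\star\rangle$. By dominated convergence and (6), these means tend to $\mathbb E[\psi_{\nu_0}b]$ and $\mathbb E\psi_{\nu_0}^2$ as $\alpha\to1$.

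For a sufficiently small constant $\rho_0=\rho_0(f,\delta)\in(0,1)$, consider the event
$$\mathcal E=\Big\{\|u-x^\star\|\le\rho_0,\ \ \max_{\nu\le s}J_\nu\ge(1-\delta)\sqrt{I_f}\Big\}.$$
Since $s\to\infty$, Chebyshev's inequality and (7) give $\mathbb P(\mathcal E^c)=O(1/n)+o(D/n)=o(D/n)$. The loss is at most 4, so $\mathcal E^c$ is negligible. On $\mathcal E$ we have $\alpha\ge\frac12$, $\hat\lambda>0$ and
$$\hat\lambda^2\ge(1-\delta)^2I_f\,(m\tau^2+s^{-1/2}). \tag{8}$$

*Error in the plane of $u$ and $x^\star$.* Let $\Pi$ be the orthogonal projector onto their span. For $v\perp x^\star$, integration by parts in the direction $v$ gives
$$\mathbb E[\psi_\nu(y_i,t_i)\langle\phi_i,v\rangle\mid u]=\langle u,v\rangle\,\mathbb E[\psi'_\nu(y_i,t_i)\mid u].$$
Hence $\mathbb E[z^\nu\mid u]=\lambda_\nu x^\star$ for some scalar $\lambda_\nu$. Put $\Delta=\max_{\nu\le s}\|\Pi z^\nu-\lambda_\nu x^\star\|$. Each vector here is an average of $m$ centered sub-Gaussian vectors in dimension at most two, so $\mathbb E\Delta^2\le C\log(2s)/m$.

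For the selected $\nu$, write $\Pi z=\lambda_\nu x^\star+h$ with $\|h\|\le\Delta$. Then $\hat\lambda=\lambda_\nu\alpha+\langle h,u\rangle$, so on $\mathcal E$,
$$\Big\|\frac{\Pi z}{\hat\lambda}-x^\star\Big\|=\Big\|\Big(\frac1\alpha-1\Big)x^\star+\frac{h-\langle h,u\rangle x^\star/\alpha}{\hat\lambda}\Big\|\le\|u-x^\star\|^2+\frac{3\Delta}{\hat\lambda}.$$
By (7) and (8),
$$\mathbb E\big[\|\Pi z/\hat\lambda-x^\star\|^2\mathbf 1_{\mathcal E}\big]=o(D/n)+O\big(\sqrt s\log(2s)/n\big)=o(D/n). \tag{9}$$

*Error outside the plane.* Let $\mathcal H$ be the $\sigma$-field generated by $u$ and the pairs $(y_i,\Pi\phi_i)$ of the second batch. It determines the selected $\nu$, and also $\tau$, $\hat\lambda$, $\Pi z$ and $\mathcal E$. Given $\mathcal H$,
$$(I-\Pi)z\sim N\big(0,\tau^2(I-\Pi)\big).$$
The range of $\Pi$ is supported on $S\cup A$. So the entries of $z$ outside $S\cup A$ are conditionally independent $N(0,\tau^2)$ variables, independent of $z_{S\cup A}$. Write
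$$\tilde x-\Pi z=\big[T_{r,\tau}(z_{A^c})-z_{S\setminus A}\big]+\big((I-\Pi)z\big)_{S\cup A}.$$
Lemma 9(ii) applies to the first term, conditionally on $\mathcal H$ and $z_{S\cup A}$. The second has conditional mean square at most $2s\tau^2$. By Lemma 8 and Minkowski's inequality,
$$\mathbb E\big[\|\tilde x-\Pi z\|^2\mid\mathcal H\big]\le(1+1/r+o(1))\,2\tau^2D, \tag{10}$$
where the $o(1)$ is deterministic.

Projection onto the unit ball does not increase the distance to $x^\star$. Combining (8)–(10) with $m\ge(1-1/r)n$ gives
$$\mathbb E\|\hat x_r-x^\star\|^2\le\Big(\frac{r+1}{(r-1)(1-\delta)^2}+o(1)\Big)\frac{2D}{nI_f}.$$
As $\delta$ is arbitrary, the first claim follows. If only $s\le2D$ is assumed, take $r=2$ and use $d=1$ in Lemma 8. Then (10) holds with right side $C\tau^2D$, and the other steps are unchanged. ∎

### 4.2 Lower Bounds

We construct a prior in which each coefficient is as large as the surprise of finding its index in the support allows.

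Let $\mathcal F$ be a nonempty family of subsets of $[p]$ of size at most $s$, closed under taking subsets. Put $H=\log|\mathcal F|$. Draw $S$ uniformly from $\mathcal F$ and define
$$X_j=\mathbf 1\{j\in S\},\qquad q_j=\mathbb P(X_j=1\mid X_1,\dots,X_{j-1}),\qquad\gamma_j=\log(1/q_j).$$
Write $\gamma(U)=\sum_{j\in U}\gamma_j$. With independent uniform signs $\varepsilon_j$, let $Z_j=\varepsilon_j\sqrt{\gamma_j}$ for $j\in S$, and $Z_j=0$ otherwise.

**Lemma 10.**

*(i) $\|Z\|^2=\gamma(S)\le H$, and $\mathbb E\gamma(S)\ge\max\{H/2,H-s\}$.*

*(ii) If a random set $U\subset S$ takes values in a family $\mathcal F'$, then $\mathbb E\gamma(U)\le\log|\mathcal F'|$.*

*(iii) $\mathbb Ee^{\langle v,Z\rangle}\le e^{\|v\|^2/2}$ for all $v$.*

The proof is in Appendix A. Next we bound the information that one feature carries about the labels. For $0\le t\le1$, let
$$\pi_t(y\mid v)=\tfrac12\big(1+y\,\mathbb Ef(v+\sqrt{1-t}\,g)\big).$$

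**Lemma 11.** *Assume $I_f<\infty$. Let $B$ be a standard Brownian motion, and let $y$ have conditional law $\pi_1(\cdot\mid B_1)$ given $B$. For $0<t\le t'\le1$, let $\Lambda$ be a sum of $N$ independent copies of*
$$\log\frac{\pi_{t'}(y\mid B_{t'})}{\pi_t(y\mid B_t)},$$
*and put $\gamma=NI_f(t'-t)/2$. Then*
$$\mathbb E\Lambda\le\gamma,\qquad\mathbb E(\Lambda-\gamma)_+\le\sqrt{2\gamma}+e_N\gamma,$$
*where $e_N$ depends only on $f$ and $N$, and $e_N\to0$ as $N\to\infty$.*

The proof is in Appendix B. We also use the Donsker–Varadhan inequality in the following form. If $\mathbb E_\mu e^{\langle v,W\rangle}\le e^{\|v\|^2/2}$ for all $v$, then for every law $\mu'$,
$$\mathrm{KL}(\mu'\,\|\,\mu)\ge\sup_v\big(\langle v,\mathbb E_{\mu'}W\rangle-\tfrac12\|v\|^2\big)=\tfrac12\|\mathbb E_{\mu'}W\|^2. \tag{11}$$

**Proof of Theorem 6.** We reserve features $1$ and $p$ for normalization, and take
$$\mathcal F=\{S\subset\{2,\dots,p-1\}:S\cup\{1,p\}\in\mathcal S\}.$$

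*This family retains most of the entropy.* Apply Lemma 10 first to $\mathcal S$ itself. Partition $S\in\mathcal S$ into $k$ parts, each inside one group. If $|S|\ge k$, take all parts nonempty. Otherwise use singletons and empty parts. Deleting the two parts of least $\gamma$-weight leaves a set $U\in\mathcal S(k-2,s-2)$ with $\gamma(U)\ge(1-2/k)\gamma(S)$.

The map $U\mapsto U\setminus\{1,p\}$ sends $\mathcal S(k-2,s-2)$ into $\mathcal F$ and is at most four-to-one. Parts (i) and (ii) of the lemma therefore give
$$(1-2/k)\max\{D/2,D-s\}-\log4\le H\le D .$$
Also $H\ge\log2$, since $\{2\}\in\mathcal F$. Hence $H\ge D/18$ for $k\ge3$, and $H=(1-o(1))D$ under (3).

*The prior.* From now on, $S,X,q,\gamma,Z$ refer to $\mathcal F$. For $0<\rho<1$, set
$$x_1=\sqrt{1-\rho^2},\qquad x_j=\frac{\rho Z_j}{\sqrt H}\quad(1<j<p),\qquad x_p=\rho\sqrt{1-\gamma(S)/H}.$$
Then $x\in\mathcal X$, and $\theta=(x_2,\dots,x_p)$ has norm $\rho$.

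The joint law of a label and its first feature is the same for all these $x$. Let $P_0$ be the law of a sample in which this pair has that law, and the other features are independent standard Gaussians, independent of the pair.

*Part (a).* By Lemma 11 with $N=1$, $t=1-\rho^2$ and $t'=1$, the divergence of one sample under $x$ from $P_0$ is at most $I_f\rho^2/2$. So the mutual information between $Z$ and the data is at most $nI_f\rho^2/2$. Apply (11) to the posterior and prior of $Z$, using Lemma 10(iii). This gives
$$\mathbb E\big\|\mathbb E[Z\mid\text{data}]\big\|^2\le nI_f\rho^2 .$$
The Bayes risk is thus at least $(\rho^2/H)(H/2-nI_f\rho^2)$. For $\rho^2=\min\{1/2,H/(4nI_f)\}$ this is at least $\rho^2/4$, which proves (a).

*Part (b).* Fix $\delta>0$ and put
$$N=\lceil(1+\delta)n\rceil,\qquad\rho^2=\frac{2H}{NI_f}.$$
Eventually $\rho<1$. Draw $x$ from the prior, and then draw $N$ samples. Let $\mathcal K$ be the divergence of their joint law from $P_0^{\otimes N}$. We bound $\mathcal K$ from above by revealing features, and from below by revealing samples.

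Let $\mathbf y$ be the label vector and $\Phi_1,\dots,\Phi_p\in\mathbb R^N$ the feature columns. Apply the chain rule in the order $(\mathbf y,\Phi_1),\Phi_2,\dots,\Phi_p$. The first term is zero. By convexity, the term for $1<j<p$ can only increase if we also condition on $x_{<j}$ and $\varepsilon_j$. Note that $x_{<j}$ determines $q_j$.

Because $\|x\|=1$, the law of $(\mathbf y,\Phi_{<j})$ given $x$ depends only on $x_{<j}$. The conditional probability of $X_j=1$ is therefore still $q_j$. If $X_j=0$, the column $\Phi_j$ has the standard Gaussian law $\mu$. If $X_j=1$, it has density $e^\Lambda$ with respect to $\mu$, where
$$\Lambda=\sum_{i=1}^N\log\frac{\pi_{t'}\big(y_i\mid\sum_{h\le j}\phi_{ih}x_h\big)}{\pi_t\big(y_i\mid\sum_{h<j}\phi_{ih}x_h\big)},\qquad t=\|x_{<j}\|^2,\quad t'=t+\frac{2\gamma_j}{NI_f}.$$
The divergence of this mixture from $\mu$ equals
$$(1-q_j)\int\log(1-q_j+q_je^\Lambda)\,d\mu+q_j\int\log(1-q_j+q_je^\Lambda)\,e^\Lambda d\mu .$$
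The first integral is nonpositive by Jensen's inequality. In the second, the logarithm is at most $1+(\Lambda-\gamma_j)_+$. After averaging over $(\mathbf y,\Phi_{<j})$, the variable $\Lambda$ there has the law in Lemma 11 with $\gamma=\gamma_j$. By Cauchy–Schwarz and Lemma 10(i), these columns contribute at most
$$\mathbb E\sum_{j\in S}\big(1+\sqrt{2\gamma_j}+e_N\gamma_j\big)\le s+\sqrt{2sH}+e_NH .$$
For the last column, condition on all of $x$. By Lemma 11, it contributes at most $NI_f\,\mathbb Ex_p^2/2=H-\mathbb E\gamma(S)\le s$. Thus
$$\mathcal K\le2s+\sqrt{2sH}+e_NH=o(D). \tag{12}$$

Now apply the chain rule over samples. Let $\bar\theta_i$ be the posterior mean of $\theta$ after $i$ samples. Under $P_0$, the label times the last $p-1$ features is a standard Gaussian vector. Under the conditional law of sample $i+1$ given the first $i$, this vector has mean $\bar\theta_i/\sigma_f$, by (1). Since $\bar\theta_i$ is a martingale, (11) gives
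$$\mathcal K\ge\sum_{i=0}^{N-1}\frac{\mathbb E\|\bar\theta_i\|^2}{2\sigma_f^2}\ge\frac{\delta n}{2\sigma_f^2}\,\mathbb E\|\bar\theta_n\|^2 .$$
By (12), $\mathbb E\|\bar\theta_n\|^2=o(D/n)$. The Bayes risk for $\theta$ bounds $\mathcal R_n$ from below, so
$$\mathcal R_n\ge\rho^2-\mathbb E\|\bar\theta_n\|^2=\Big(\frac{2}{1+\delta}-o(1)\Big)\frac D{nI_f}.$$
As $\delta$ is arbitrary, (b) follows. ∎

### 4.3 Extension to Data with Correlated Entries

As in the corresponding result of Rao et al. (2014), the estimator here uses the covariance $\Sigma\succ0$. Let $\kappa(\Sigma)$ be its condition number.

**Corollary 12.** *Suppose $\phi_i\sim N(0,\Sigma)$, the support of $x^\star$ is admissible, and $\|\Sigma^{1/2}x^\star\|=1$. Let $z=n^{-1}\Sigma^{-1}\sum_iy_i\phi_i$ and $\hat x=T(z)/\|\Sigma^{1/2}T(z)\|$. With probability at least $1-e^{-t}$,*
$$\|\Sigma^{1/2}(\hat x-x^\star)\|^2\le C\kappa(\Sigma)\sigma_f^2(D+t)/n .$$

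**Proof.** Again $\mathbb Ez=x^\star/\sigma_f$. For unit $v$, the Gaussian $\langle\Sigma^{-1}\phi_i,v\rangle$ has variance at most $1/\sigma_{\min}(\Sigma)$. The proof of Theorem 4 gives
$$\|T(z)-x^\star/\sigma_f\|^2\le\frac{C(D+t)}{n\,\sigma_{\min}(\Sigma)}.$$
Apply (5) in the norm $\|\Sigma^{1/2}\cdot\|$. ∎

## 5 Applications

The logistic link $f(t)=\tanh(\beta t/2)$ satisfies $f'=\beta(1-f^2)/2$, so $I_f=\beta/(2\sigma_f)$. We evaluate the optimal risk for this link in two models. In both, $s=kl$, $k\to\infty$, $L/l\to\infty$ and $D/n\to0$.

**Disjoint groups.** Let $p=KL$, with $K\ge k$ disjoint groups of size $L$. The bound $|\mathcal S|\ge\binom Kk\binom Ll^k$ and (2) give
$$D=k\log\frac p{kL}+kl\log\frac Ll+O(kl).$$
Therefore
$$\mathcal R_n=(1+o(1))\,\frac{4\sigma_f}{\beta n}\,k\Big[\log\frac p{kL}+l\log\frac Ll\Big]. \tag{13}$$

**Sliding windows.** For the same $p$, let the groups be all intervals of length $L$. They include the $p/L$ consecutive disjoint blocks, and each window lies within two adjacent blocks. Applying (2) to these double blocks shows that $D$ changes by $O(kl)$. So (13) still holds, and Theorem 5 approaches it in polynomial time, although now $R=L$.

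## 6 Conclusions

For sparse overlapping groups, the asymptotic minimax risk depends on the groups only through the number of admissible supports, and on the link only through its Fisher information. Neither polynomial running time nor ignorance of the link changes the leading constant.

Our estimators take $k$ and $s$ as inputs, and their output need not be supported on $k$ groups. The exact constant is proved for independent features and a fixed link with $I_f<\infty$. For the noiseless sign link, Theorem 4 applies, but we do not claim that it is sharp.

## Appendix A

**Proof of Lemma 10.** (i) The probability of the observed set satisfies
$$e^{-H}=\prod_{j\in S}q_j\prod_{j\notin S}(1-q_j)\le e^{-\gamma(S)},$$
so $\gamma(S)\le H$. Among members of $\mathcal F$ with given $X_1,\dots,X_{j-1}$, deleting $j$ injects those containing $j$ into those omitting it. Hence $q_j\le\frac12$. The entropy chain rule gives
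$$H=\mathbb E\sum_jq_j\log\frac1{q_j}+\mathbb E\sum_j(1-q_j)\log\frac1{1-q_j}.$$
The first term is $\mathbb E\gamma(S)$. For $q\le\frac12$, we have $(1-q)\log\frac1{1-q}\le\min\{q,\,q\log\frac1q\}$. The second term is therefore at most $\min\{s,\mathbb E\gamma(S)\}$, which proves (i).

(ii) For a fixed set $U_0$, successive conditioning gives $\mathbb E\prod_{j\in U_0}(X_j/q_j)\le1$, with $0/0=0$. Summing over $U_0\in\mathcal F'$ gives $\mathbb Ee^{\gamma(U)}\le|\mathcal F'|$. Apply Jensen's inequality.

(iii) Condition on the earlier coordinates. If $q_j=0$, then $Z_j=0$. Otherwise, since $\gamma^he^{-\gamma}\le h!$ and $\binom{2h}h\ge2^h$,
$$\mathbb Ee^{v_jZ_j}=1+\sum_{h\ge1}\frac{v_j^{2h}\gamma_j^he^{-\gamma_j}}{(2h)!}\le\sum_{h\ge0}\frac{v_j^{2h}}{2^hh!}=e^{v_j^2/2}.$$
Iterate over $j$. ∎

## Appendix B

The following proof uses the Föllmer drift; see Lehec (2013) for background.

**Proof of Lemma 11.** For $u<1$, the function $\pi_u(y\mid v)$ is smooth and solves the backward heat equation. It is positive because $f$ is not constant. Let $b_u$ be $\partial_v\log\pi_u(y\mid v)$ evaluated at $v=B_u$, and let $b_1=b(y,B_1)$.

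For $0<u<1$, the density of $N(v,1-u)$ is bounded by a multiple of the standard normal density, and $\mathbb Ef'(g)^2\le I_f$. We may therefore integrate by parts to obtain
$$\partial_v\pi_u(y\mid v)=\tfrac12\,y\,\mathbb Ef'(v+\sqrt{1-u}\,g).$$
By Bayes' rule, $b_u=\mathbb E[b_1\mid B_u,y]$. In particular, $\mathbb Eb_u^2\le I_f$.

Given $y$, the law of $B$ on $[0,u]$ has density $\pi_u(y\mid B_u)/\pi_0(y\mid0)$ with respect to Wiener measure. By Girsanov's theorem, $W_u=B_u-\int_0^ub_v\,dv$ is a Brownian motion under this law. Itô's formula gives
$$d\log\pi_u(y\mid B_u)=b_u\,dW_u+\tfrac12b_u^2\,du .$$
Collect $N$ independent copies into vectors $\mathbf b_u$ and $\mathbf W_u$. Then
$$\Lambda=\int_t^{t'}\langle\mathbf b_u,d\mathbf W_u\rangle+\frac12\int_t^{t'}\|\mathbf b_u\|^2du .$$
This extends to $t'=1$, since $\pi_u(y\mid B_u)\to\pi_1(y\mid B_1)>0$ almost surely and $\mathbb Eb_u^2$ is bounded.

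The stochastic integral has mean zero and variance at most $2\gamma$. The second term has mean at most $\gamma$. Hence $\mathbb E\Lambda\le\gamma$.

Finally, put $e_N=\mathbb E\big(\|\mathbf b_1\|^2/(NI_f)-1\big)_+$. This tends to zero by the $L^1$ law of large numbers. Conditional Jensen's inequality gives $\mathbb E(\|\mathbf b_u\|^2-NI_f)_+\le NI_fe_N$. Integrating over $u\in[t,t']$ and adding the expected absolute value of the stochastic integral yields $\mathbb E(\Lambda-\gamma)_+\le\sqrt{2\gamma}+e_N\gamma$. ∎
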